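# Quantum channel coding: Uncomputability of the entanglement-assisted error exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error exponent of finite-dimensional memoryless channels assisted by entangled states of arbitrary finite dimension. At every fixed positive rate, and in the zero-rate limit, no algorithm approximates this exponent within any constant factor. This holds for classical-quantum channels and for measurement channels, even when the exponent is promised to be finite. For classical channels, where computability remains open, we show that entanglement can multiply the low-rate exponent by an arbitrarily large factor even if all inputs are pairwise confusable. In contrast, the non-signaling and meta-converse exponents of every quantum channel agree, except possibly at jump points. The proofs use a multiplicative fidelity parameter of the complementary channel, the theorem MIP\* = RE, and two ways of amplifying a small gap in trace norm.

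## 1 Introduction

### 1.1 Motivation

Shared entanglement makes much of quantum Shannon theory tractable. The entanglement-assisted (EA) capacity has a single-letter formula [2], and so does the strong converse exponent [3, 4]. Oufkir and Berta [1] gave an algorithmic explanation of the second fact, building on Barman and Fawzi [5]. They round the semi-definite program for non-signaling (NS) codes into EA codes, and compare that program with the meta-converse (MC). For measurement channels the rounding retains a fraction $1-1/e$ of the success probability. For general channels it preserves the strong converse exponent. They leave open whether the EA, NS and MC *error* exponents coincide.

Less is known below capacity. The unassisted exponent of a classical channel is known above the critical rate and at rate zero [6], and the high-rate result extends to classical-quantum channels [7]. For EA coding there is a random coding bound [8], which can be strictly superadditive [9]. The MC exponent is known for classical-quantum channels [10], and its zero-rate limit is described by the umlaut information [11]. Zero-error theory suggests that these relaxations are loose at low rates [12]. One could still hope that a stronger relaxation, or a hierarchy of them, gives the right answer. We therefore ask:

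> *Is there any approximation algorithm for the entanglement-assisted error exponent?*
>
> *How far can this exponent be from the unassisted one?*

### 1.2 Overview of findings

Our main result, Theorem 4, answers the first question negatively. Let $\varepsilon^{\rm X}(\mathcal N,M)$ be the optimal average error probability for $M$ messages, where ${\rm X}\in\{{\rm EA},{\rm NS},{\rm MC}\}$. For $r>0$ define
$$E^{\rm X}(\mathcal N,r)=\liminf_{n\to\infty}-\frac1n\log\varepsilon^{\rm X}\big(\mathcal N^{\otimes n},\lceil e^{nr}\rceil\big),\qquad E^{\rm X}(\mathcal N,0^+)=\sup_{r>0}E^{\rm X}(\mathcal N,r).$$
We omit the superscript for unassisted codes.

**Non-signaling assistance and meta-converse.** The comparison in [1] loses a factor $1-1/M$ in success probability, which is too much when the error is far below $1/M$. It suffices instead to give up six messages.

**Proposition 1.** *For every quantum channel $\mathcal N$ and $M\ge2$,*
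$$\varepsilon^{\rm MC}(\mathcal N,M)\le\varepsilon^{\rm NS}(\mathcal N,M)\le\varepsilon^{\rm MC}(\mathcal N,M+6).$$
*Hence $E^{\rm NS}=E^{\rm MC}$ at $0^+$ and at every rate where $E^{\rm MC}$ is right-continuous.*

At these rates, the noiseless activation bit used in [10] is therefore unnecessary.

**Entanglement assistance and minimum fidelity.** Let $\mathcal N^c$ be a complementary channel of $\mathcal N_{A\to B}$, and define
$$\mathsf F(\mathcal N)=\inf_{A'}\ \inf_{X_{AA'}\ne0}\frac{\|(\mathcal N^c\otimes{\rm id}_{A'})(X)\|_1}{\|X\|_1}.$$
This parameter determines the zero-rate exponent within a factor of four.

**Proposition 2.** *For every quantum channel $\mathcal N$, $n\geq 1$ and $M\ge2$, we have $\varepsilon^{\rm EA}(\mathcal N^{\otimes n},M)\ge\frac14\mathsf F(\mathcal N)^{2n}$. Moreover, for $0<r<\frac12$,*
$$\Big(\tfrac12-\sqrt{r/2}\Big)\log\frac1{\mathsf F(\mathcal N)}-r\ \le\ E^{\rm EA}(\mathcal N,r)\ \le\ 2\log\frac1{\mathsf F(\mathcal N)}.$$

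The proof parallels the description of maximum output fidelity by the diamond norm [13]. The case $\mathsf F=0$ is the zero-error condition of [14].

**Classical setting.** Entanglement can reduce the error of sending one bit over a classical channel [15], and it can increase a positive zero-error capacity [16]. We show that its effect on the exponent is unbounded even when zero-error communication is impossible.

**Theorem 3.** *For every $k\ge7$ there is a classical channel $W_k$, with all inputs pairwise confusable, such that for $0<r\le\frac18$,*
$$E(W_k,r)\le\log(1+k^k+k2^k),\qquad \frac k4\log\big((5/4)^{k/2}-1\big)-r\le E^{\rm EA}(W_k,r)<\infty .$$

The first bound is $O(k\log k)$ and the second is $\Omega(k^2)$.

**Classical-quantum and quantum-classical settings.** Channels are given to an algorithm exactly, by Kraus operators with algebraic entries.

**Theorem 4.** *Fix $r>0$. Fix either the class of classical-quantum channels or the class of quantum-classical (measurement) channels. There is an algorithm that takes a Turing machine $\mathsf T$ and an integer $\kappa\geq1$, and outputs a channel $\mathcal N$ in that class and an integer $E_0\ge1$, such that $E^{\rm EA}(\mathcal N,0^+)<\infty$ and:*

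- *if $\mathsf T$ halts, then $E^{\rm EA}(\mathcal N,r)\ge\kappa E_0$;*
- *otherwise, $\varepsilon^{\rm EA}(\mathcal N^{\otimes n},M)\ge\frac14e^{-nE_0}$ for all $n\ge1$ and $M\ge2$, so that $E^{\rm EA}(\mathcal N,0^+)\le E_0$.*

**Corollary 5.** *Let $E$ denote $E^{\rm EA}(\mathcal N,0^+)$, or $E^{\rm EA}(\mathcal N,r)$ for a fixed $r>0$. Consider channels in either class with $E<\infty$.*

1. *For no constant $c\ge1$ does an algorithm always return $\hat E$ with $E/c-c\le\hat E\le cE+c$.*
2. *No algorithm always produces a sequence of upper bounds converging to $E$.*

In particular, no computable single-letter formula and no computable hierarchy of semi-definite converse bounds gives the EA error exponent.

Nonlocal games have been used before to prove hardness results for multiple access channels with entangled senders [17]. Our channels have one sender and one receiver, and their capacity and strong converse exponent are computable. The non-computability results of [18] concern a different problem, the evaluation of unassisted reliability functions at computable real parameters.

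The theorem MIP\* = RE [19] supplies a tiny undecidable gap between two trace norms. Tensor powers do not help, because they scale both exponents equally. We instead build an operator recursion that contracts when $\mathsf T$ runs forever and grows exponentially when it halts. The resulting gap in $\log(1/\mathsf F)$ is large enough to absorb the factor lost in Proposition 2.

### 1.3 Notation

Hilbert spaces are finite-dimensional and logarithms are natural. For $\rho,\sigma\succcurlyeq0$ let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, which is at least ${\rm Tr}[\sqrt\rho\sqrt\sigma]$. We use Uhlmann's theorem and the Fuchs–van de Graaf and Powers–Størmer inequalities [13] in the forms
$$\big\|{\rm Tr}_S|\psi\rangle\langle\phi|\big\|_1=F(\psi_S,\phi_S),\tag{1}$$
$$\|\rho-\sigma\|_1^2+4F(\rho,\sigma)^2\le({\rm Tr}\rho+{\rm Tr}\sigma)^2,\tag{2}$$
$$\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1.\tag{3}$$
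We view $X_{AA'}$ as a matrix whose entries are operators on $A'$, and we suppress ${\rm id}_{A'}$. The entrywise product of a scalar matrix $G$ with $X$ is $G\circ X$.

## 2 Quantum channel coding

### 2.1 Entanglement-assisted channel coding

An EA code consists of a shared state, an encoding channel for each message, and a decoding measurement on the channel output and Bob's share $R$. The error $\varepsilon^{\rm EA}$ is the infimum over all such codes, with no bound on the dimension of the shared state.

*Proof of Proposition 2.* For the converse, purify the shared state on Alice's side and dilate her encoders. Message $m$ then gives a unit vector $\psi_m$ on $A^nA'R$ whose marginal on $R$ does not depend on $m$. For $m\ne l$ put $X={\rm Tr}_R|\psi_m\rangle\langle\psi_l|$. By (1), $\|X\|_1=1$.

Let $\tau_m$ be Bob's state on $B^nR$. Using (1) again, and the definition of $\mathsf F$ on one tensor factor at a time,
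$$F(\tau_m,\tau_l)=\|(\mathcal N^c)^{\otimes n}(X)\|_1\ge\mathsf F^n .$$
By (2), the error probabilities of $m$ and $l$ sum to at least $1-\frac12\|\tau_m-\tau_l\|_1\ge\frac12\mathsf F^{2n}$. Averaging over pairs proves the converse.

For achievability, take $X$ with $\|X\|_1=1$ and singular value decomposition $X=\sum_js_j|u_j\rangle\langle v_j|$. The vectors
$$\psi_0=\sum_j\sqrt{s_j}|u_j\rangle|j\rangle_R,\qquad\psi_1=\sum_j\sqrt{s_j}|v_j\rangle|j\rangle_R$$
differ by a unitary on $AA'$. Their outputs on $BR$ have fidelity $\beta=\|\mathcal N^c(X)\|_1$. By Hoeffding's inequality and greedy selection, there are $M=\lceil e^{nr}\rceil$ binary words of length $n$ at pairwise distance at least $\Delta=(\frac12-\sqrt{r/2})n$.

- **Shared entanglement.** Alice and Bob share $\psi_0^{\otimes n}$.
- **Encoding.** Alice changes $\psi_0$ to $\psi_1$ wherever her word has a one, and sends the $A$ systems.
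- **Decoding.** Bob applies the measurement of Lemma 10 to the $M$ output states.

The error is at most $M\beta^\Delta$. Optimizing over $X$ completes the proof. ∎

If $\mathcal N^c$ is injective, then $\mathsf F(\mathcal N)>0$, because a linear left inverse is completely bounded. We will use two formulas, both read off from the Stinespring isometry. For a measurement channel with effects $B_y^\dagger B_y$,
$$\|\mathcal N^c(X)\|_1=\sum_y\|B_yXB_y^\dagger\|_1.\tag{4}$$
Next, suppose a channel with classical input $u$ chooses a branch $\alpha$ with probability $p_\alpha$ and outputs $\alpha$ together with a real pure state $\psi_u^\alpha$. Then
$$\|\mathcal N^c(X)\|_1=\sum_\alpha p_\alpha\|G^\alpha\circ X\|_1,\qquad G^\alpha_{uu'}=\langle\psi^\alpha_u|\psi^\alpha_{u'}\rangle.\tag{5}$$

### 2.2 Non-signaling value and meta-converse

Let $J$ be the Choi matrix of $\mathcal N$. The NS success probability is the maximum of ${\rm Tr}[\Lambda J]$ over states $\rho_R$ and operators $0\preccurlyeq\Lambda_{RB}\preccurlyeq\rho_R\otimes\mathbb I$ with $\Lambda_B=\mathbb I/M$. The meta-converse relaxes the last constraint to $\Lambda_B\preccurlyeq\mathbb I/M$ [1, 20].

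*Proof of Proposition 1.* The first inequality is immediate. For the second, let $(\rho,\Lambda)$ be MC-feasible for $M+6$ messages, and restrict $R$ to the support of $\rho$. Put $O=\rho^{-1/2}\Lambda\rho^{-1/2}$ and $\mathcal E(\cdot)={\rm Tr}_R[\rho^{1/2}(\cdot)\rho^{1/2}]$. For $Y$ acting on $B$ define
$$\mathcal T(Y)=\mathcal E\big((\mathbb I-O)Y(\mathbb I-O)\big)=Y-\Lambda_BY-Y\Lambda_B+\mathcal E(OYO).$$
Since $\mathcal E(O^2)\preccurlyeq\Lambda_B$, the map $\mathcal T-{\rm id}$ has norm at most $3/(M+6)$ with respect to the operator norm.

The deficit $D=\mathbb I/M-\Lambda_B$ satisfies $\frac6{M(M+6)}\mathbb I\preccurlyeq D\preccurlyeq\frac1M\mathbb I$. The Neumann series gives a Hermitian $Y=\mathcal T^{-1}(D)$ with $\|Y-D\|_\infty\le\frac3{M(M+3)}$. Therefore $0\preccurlyeq Y\preccurlyeq\mathbb I$.

Now $O'=O+(\mathbb I-O)Y(\mathbb I-O)$ satisfies $O\preccurlyeq O'\preccurlyeq\mathbb I$ and $\mathcal E(O')=\mathbb I/M$. Thus $\rho^{1/2}O'\rho^{1/2}\succcurlyeq\Lambda$ is NS-feasible for $M$ messages. Since $\varepsilon^{\rm MC}$ is nondecreasing in $M$, it follows that $E^{\rm MC}(\mathcal N,r')\le E^{\rm NS}(\mathcal N,r)\le E^{\rm MC}(\mathcal N,r)$ for $r'>r$. ∎

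## 3 Unbounded advantage in the classical setting

We use a matrix of large trace norm that is covered by few constant rectangles. AND–OR matrices of this kind are familiar from the separation of nondeterministic and deterministic communication complexity [21].

*Proof of Theorem 3.* For $x,x'\in\{0,1\}^{k\times k}$, let $f(x,x')=1$ if every row $i$ has a position $j$ with $x_{ij}=x'_{ij}=1$, and let $f(x,x')=0$ otherwise. The matrix $f$ is covered by $K=k^k+k2^k$ constant rectangles $P_0\times P_1$:

- For each choice of one position in every row, require both $x$ and $x'$ to equal one at those positions. Here $f=1$.
- For each row $i$ and $S\subseteq\{1,\dots,k\}$, require row $i$ of $x$ to be supported in $S$ and row $i$ of $x'$ outside $S$. Here $f=0$.

The channel $W_k$ has inputs $(s,x)$ with $s\in\{0,1\}$. It chooses one of $K+1$ branches uniformly and announces it. One branch outputs $s$. The branch of a rectangle $P_0\times P_1$ outputs an erasure symbol if $x\in P_s$, and outputs $s$ otherwise.

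Any two inputs give the same output on some branch. For any two codewords of length $n$, the channel chooses such a branch at every position with probability at least $(K+1)^{-n}$. This proves the unassisted bound. By (5) it also shows that $W_k^c$ is injective, so the EA exponent is finite.

Take $X=|0\rangle\langle1|\otimes f$. Each $G^\alpha\circ X$ is zero or an all-ones block, and so has trace norm at most $2^{k^2}$. On the other hand,
$$f=\left(\begin{pmatrix}1&1\\1&1\end{pmatrix}^{\otimes k}-\begin{pmatrix}1&1\\1&0\end{pmatrix}^{\otimes k}\right)^{\otimes k},\qquad\text{so}\qquad\|f\|_1\ge(5^{k/2}-2^k)^k .$$
Hence $\mathsf F(W_k)\le((5/4)^{k/2}-1)^{-k}$, and Proposition 2 applies. ∎

## 4 Uncomputability in the quantum setting

### 4.1 Nonlocal games and positive operators

Given a finite two-player game, make the players' question sets disjoint and identify their union with $\mathbb Z_q$, where $q\ge2$. Let $I$ be the set of question–answer pairs $v=(x,a)$, and write $x(v)=x$. Call two pairs *exclusive* if they give different answers to the same question, or a losing pair of answers to questions asked together with positive probability. This is a variant of the game graph of [22]. Set
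$$\nu=|I|,\qquad\gamma=(2\nu)^{-5},\qquad\delta=\frac{\gamma^8}{16\nu}.$$

**MIP\* = RE** [19]. *From a Turing machine $\mathsf T$ one can compute a finite game with the following properties. If $\mathsf T$ does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$. If $\mathsf T$ halts, there are projective measurements $\{P_{x,a}\}_a$ on some $\mathbb C^D$ with $P_vP_w=0$ for all exclusive $v,w$.*

The last property is the operator form of the perfect projective and consistent strategy constructed in [19]. We fix this game for the rest of the section.

**Lemma 6.** *Let $\rho_v\succcurlyeq0$ with $\sum_v{\rm Tr}\rho_v=1$, and put $\rho_x=\sum_a\rho_{x,a}$. Suppose that $F(\rho_v,\rho_w)\le\gamma^2$ for all exclusive $v,w$, and that some $\sigma\succcurlyeq0$ satisfies $\|\rho_x-\sigma\|_1\le\gamma^2$ for all $x$. Then $\mathsf T$ halts.*

*Proof.* Put $\xi_v=\sqrt{\rho_v}$, $T_x=\sum_a\xi_{x,a}$ and $o_x=\sum_{a\ne a'}{\rm Tr}[\xi_{x,a}\xi_{x,a'}]\le\nu^2\gamma^2$. Lemma 10 gives measurements $\{Q_{x,a}\}_a$ with ${\rm Tr}[\rho_{x,a}(\mathbb I-Q_{x,a})]\le o_x$. Thus $\|(\mathbb I-Q_{x,a})\xi_{x,a}\|_2^2\le o_x$, and $\|Q_{x,a}\xi_{x,a'}\|_2^2\le o_x$ for $a'\ne a$. It follows that
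$$\|Q_{x,a}T_x-\xi_{x,a}\|_2\le\nu^2\gamma .$$
Since $\sqrt{\rho_x}\succcurlyeq\xi_{x,a}$, expanding the square gives $\|T_x-\sqrt{\rho_x}\|_2^2\le o_x$. Together with (3), this yields $\|Q_v\sqrt\sigma-\xi_v\|_2\le3\nu^2\gamma$.

We also have $|{\rm Tr}\sigma-1/q|\le\gamma^2$, so $\frac1{2\nu}\le{\rm Tr}\sigma\le1$. Let the players share the canonical purification of $\sigma/{\rm Tr}\sigma$ and measure with $Q_v$ and $Q_w^\top$. Given its questions, an exclusive pair occurs with probability
$$\frac{{\rm Tr}[Q_v\sqrt\sigma\,Q_w\sqrt\sigma]}{{\rm Tr}\sigma}\le2\nu(\gamma^2+6\nu^2\gamma)\le14\nu^3\gamma .$$
The players lose with probability at most $14\nu^5\gamma<1/2$, so $\mathsf T$ halts. ∎

### 4.2 Classical-quantum channels

**Proposition 7.** *From $\mathsf T$ one can compute an integer $d$ and, for each $N\ge5$, a classical-quantum channel $\mathcal N_N$ with $\mathsf F(\mathcal N_N)>0$ such that*
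$$\mathsf F(\mathcal N_N)\le(e/4)^N\ \text{ if $\mathsf T$ halts},\qquad\mathsf F(\mathcal N_N)\ge\frac1{4d(N+2)}\ \text{ otherwise}.$$

The construction uses a Schur multiplier whose entries lie in $[\frac12,\frac32]$ but whose inverse can have very large norm. The underlying effect is the Wiener–Pitt phenomenon of an "invisible spectrum" [23]. Here its occurrence on a prescribed support depends on the game.

*Proof.* **A multiplier with a small gap.** Let $U=I\times\{\pm1\}^2$. Call an operator-valued matrix on $U\times U$ *admissible* if its entry at $((v,\theta),(w,\theta'))$ vanishes whenever $v,w$ are exclusive. Define
$$h\big((v,\theta),(w,\theta')\big)=\tfrac12\theta_1\theta_1'\,\mathbf 1[v=w]+\tfrac12\theta_2\theta_2'\,\mathbf 1[x(v)=x(w)+1].$$
The two indicators have disjoint supports, so $h$ takes the values $0$ and $\pm\frac12$. Up to unitaries, each indicator acts as a pinching. Hence $\|h\circ X\|_1\le\|X\|_1$ for every $X$. We claim that if $\mathsf T$ does not halt, then
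$$\|h\circ X\|_1\le(1-\delta)\|X\|_1\quad\text{for all admissible }X.\tag{6}$$

Suppose instead that $X$ is admissible, $\|X\|_1=1$ and $\|h\circ X\|_1>1-\delta$. Write $X=W_0W_1^\dagger$ with $\|W_0\|_2=\|W_1\|_2=1$. Let $\Pi_v$ project onto the indices with first component $v$, and put $\rho_v=W_0^\dagger\Pi_vW_0$ and $\rho'_v=W_1^\dagger\Pi_vW_1$. Then $\|\Pi_vX\Pi_w\|_1=F(\rho_v,\rho'_w)$, and likewise for blocks indexed by questions. Therefore
$$\|h\circ X\|_1\le\tfrac12\sum_vF(\rho_v,\rho'_v)+\tfrac12\sum_xF(\rho_{x+1},\rho'_x).$$
Each sum is the fidelity of two block-diagonal states, so both exceed $1-2\delta$. By (2),
$$\sum_v\|\rho_v-\rho'_v\|_1\le4\sqrt\delta\le\gamma^4,\qquad\sum_x\|\rho_{x+1}-\rho'_x\|_1\le\gamma^4 .$$
Thus all the $\rho_x$ are within $2\gamma^4$ of each other. For exclusive $v,w$, admissibility makes $\rho_v$ and $\rho'_w$ orthogonal. The weight of $\rho_w$ on the support of $\rho_v$ is then at most $\gamma^4$, so $F(\rho_v,\rho_w)\le\gamma^2$. Lemma 6 gives a contradiction, which proves (6).

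If $\mathsf T$ halts, let $\phi_0,\phi_1,\phi_2$ be the orthonormal vectors on $\{\pm1\}^2$ proportional to $1,\theta_1,\theta_2$. The matrix
$$X_*=\frac1{qD}\sum_{v,w}|v\rangle\langle w|\otimes|\phi_0\rangle\langle\phi_0|\otimes P_vP_w$$
is admissible and positive semi-definite, with trace one. Using the isometries $V_x=\sum_a|x,a\rangle\otimes P_{x,a}$ and reordering tensor factors,
$$h\circ X_*=\frac1{2qD}\Big(|\phi_1\rangle\langle\phi_1|\otimes\sum_v|v\rangle\langle v|\otimes P_v+|\phi_2\rangle\langle\phi_2|\otimes\sum_xV_{x+1}V_x^\dagger\Big).\tag{7}$$
Both terms in the bracket have trace norm $qD$, and their supports are orthogonal. So $\|h\circ X_*\|_1=1$.

**Amplification.** Choose $t\geq3$ with $(1-\delta)^t\le\frac18$, and put $d=|U|^t$ and $H=4h^{\otimes t}$. The entries of $H$ are $0$ and $\pm a$, where $a=4\cdot2^{-t}\le\frac12$. Let $Z$ be the $0/1$ matrix on $U^t\times U^t$ marking the entries that are exclusive in at least one factor. On $(U^t)^N$, let $H_i$ and $Z_i$ be these matrices evaluated at coordinate $i$, and define the matrix with entries
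$$C=1-\frac1N\sum_{i=1}^NH_i .$$

Suppose $\mathsf T$ does not halt. Applying (6) to the $t$ factors of coordinate $i$ shows that $H_i$ shrinks the trace norm of $X-Z_i\circ X$ by a factor of at least two. Hence, for every $X$,
$$\|H_i\circ X\|_1\le\tfrac12\|X\|_1+\tfrac92\|Z_i\circ X\|_1 .$$
Averaging over $i$ and using $N\ge5$, we obtain
$$\|C\circ X\|_1+\sum_i\|Z_i\circ X\|_1\ge\tfrac12\|X\|_1.\tag{8}$$

Suppose $\mathsf T$ halts. Let $Y=X_*^{\otimes t}$. With powers taken entrywise, put
$$X=\sum_{j\ge0}\Big(\frac1N\sum_iH_i\Big)^j\circ Y^{\otimes N}.$$
The series converges, $C\circ X=Y^{\otimes N}$, and $Z_i\circ X=0$ for all $i$.

For even $j$, the matrix $H^j$ does not depend on the signs $\theta,\theta'$, so $H^j\circ Y$ is supported on $\phi_0^{\otimes t}$. For odd $j$, we have $H^j\circ Y=a^{j-1}H\circ Y$, which by (7) is supported on the orthogonal complement of $\phi_0^{\otimes t}$. Compress $X$ to this complement in all $N$ coordinates. Only monomials that are odd in every $H_i$ survive, and each gives a positive multiple of $(H\circ Y)^{\otimes N}$. The monomial $H_1\cdots H_N$ alone has coefficient $N!/N^N\ge e^{-N}$. Since $\|H\circ Y\|_1=4$,
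$$\|X\|_1\ge(4/e)^N,\qquad\|C\circ X\|_1=1.\tag{9}$$

**The channel.** If a real $d\times d$ matrix $B$ has entries in $[-2,2]$, then $B/(2d)$ is a matrix of inner products of real unit vectors. Indeed, take $|u\rangle$ for row $u$, and take $B|u'\rangle/(2d)$ for column $u'$, padded to unit length in one extra dimension. This applies to $Z$ and to the matrix with entries $1-H$. Taking uniform superpositions over $i$ represents $C/(2d)$ in the same way.

The channel $\mathcal N_N$ has inputs $(s,u)\in\{0,1\}\times(U^t)^N$. It chooses one of $N+2$ branches uniformly and announces it. One branch outputs $|s\rangle$. The others correspond to $B\in\{C,Z_1,\dots,Z_N\}$, and output the row vector of $u$ if $s=0$ and the column vector of $u$ if $s=1$.

Write an arbitrary $X$ in blocks $X_{ss'}$. The trace norm of a $2\times2$ block matrix is at least the sum of the trace norms of its off-diagonal blocks. So (5) gives
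$$(N+2)\|\mathcal N_N^c(X)\|_1\ge\|X_{00}\|_1+\|X_{11}\|_1+\frac1{2d}\sum_B\big(\|B\circ X_{01}\|_1+\|B\circ X_{10}^\dagger\|_1\big),$$
with equality if only $X_{01}$ is nonzero. Now (8) gives the lower bound on $\mathsf F$, and (9) gives the upper bound. Since $C$ has no zero entry, $\mathcal N_N^c$ is injective in both cases. ∎

### 4.3 Quantum-classical channels

For a finite family of operators $f=(f_k)$ on a common space, write $\|f\|=\sum_k\|f_k\|_1$. A real matrix $L$ acts on such families. Let $\|L\|$ be its largest absolute column sum, and let $\lambda(L)=\inf_{f\ne0}\|Lf\|/\|f\|$, where the infimum ranges over all dimensions.

**Lemma 8.** *From a rational matrix $L$ with $\|L\|\le1$ one can compute a measurement channel $\mathcal N$ with $\lambda(L)/10\le\mathsf F(\mathcal N)\le\lambda(L)/2$.*

*Proof.* Let $L$ have $K$ columns, and write $L_{yk}=(-1)^{s_{yk}}|L_{yk}|$. The input space is $\mathbb C^2\otimes\mathbb C^K$. For $\theta\in\{\pm1,\pm i\}^K$ and $b\in\{0,1\}$, put $D_\theta={\rm diag}(\theta)$ and
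$$B_\theta=\langle0|\otimes\mathbb I+\langle1|\otimes D_\theta,\qquad|\psi_{yb\theta}\rangle=\sum_k\theta_k\sqrt{|L_{yk}|}\,|b\oplus s_{yk},k\rangle .$$
The following three families of effects together sum to the identity:
$$\frac{B_\theta^\dagger B_\theta}{2\cdot4^K},\qquad\frac{|\psi_{yb\theta}\rangle\langle\psi_{yb\theta}|}{2\cdot4^K},\qquad\frac{1-\sum_y|L_{yk}|}2\,|\pm\rangle\langle\pm|\otimes|k\rangle\langle k| .$$

Write $X$ in qubit blocks. Let $f^0,f^1$ be the diagonals of $X_{00},X_{11}$, and put $f=f^0-f^1$. Put $Y_\theta=B_\theta XB_\theta^\dagger$ and $\beta=\mathbb E_\theta\|Y_\theta\|_1$, with $\theta$ uniform. The averages of $D_\theta^\dagger Y_\theta$, $Y_\theta D_\theta$, $Y_\theta$ and $D_\theta^\dagger Y_\theta D_\theta$ are
$$X_{10},\qquad X_{01},\qquad X_{00}+{\rm diag}(f^1),\qquad X_{11}+{\rm diag}(f^0).$$
Each has trace norm at most $\beta$, and pinching the third gives $\|f^0+f^1\|\le\beta$. Consequently,
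$$\|X\|_1\le4\beta+\|f^0\|+\|f^1\|\le5\beta+\|f\|.$$
Moreover,
$$\mathbb E_\theta\big[\langle\psi_{y0\theta}|X|\psi_{y0\theta}\rangle-\langle\psi_{y1\theta}|X|\psi_{y1\theta}\rangle\big]=(Lf)_y .$$
By (4) and $\lambda(L)\le1$, we get $\|\mathcal N^c(X)\|_1\ge\frac12(\beta+\|Lf\|)\ge\lambda(L)\|X\|_1/10$.

Conversely, $X=\frac12(|0\rangle\langle0|-|1\rangle\langle1|)\otimes{\rm diag}(f)$ has trace norm $\|f\|$. The first and third families contribute zero to (4), and the second contributes $\frac12\|Lf\|$. ∎

**Proposition 9.** *From $\mathsf T$ one can compute a rational $c_0\geq1$ and, for each $N\ge1$, a measurement channel $\mathcal N_N$ with $\mathsf F(\mathcal N_N)>0$ such that*
$$\mathsf F(\mathcal N_N)\le(1+\delta)^{-N}\ \text{ if $\mathsf T$ halts},\qquad\mathsf F(\mathcal N_N)\ge\frac{\delta^2}{10c_0}\ \text{ otherwise}.$$

*Proof.* **A linear map with a small gap.** Call a family $\omega=(\omega_v)_{v\in I}$ *balanced* if $\sum_a\omega_{x,a}$ does not depend on $x$. Put $s_{vw}=-1$ for exclusive pairs and $s_{vw}=1$ otherwise, and define
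$$T\omega=\frac1{2\nu+1}\Big(\sum_v\omega_v,\ (\omega_v+s_{vw}\omega_w)_{v,w\in I}\Big).$$
If $\mathsf T$ halts, the balanced family $\omega^*_v=P_v/(qD)$ satisfies $\|T\omega^*\|=\|\omega^*\|=1$. We claim that otherwise $\|T\omega\|\le(1-\delta)\|\omega\|$ for every balanced $\omega$.

Suppose $\omega$ is balanced, $\|\omega\|=1$ and $\|T\omega\|>1-\delta$. Then the triangle inequality for each entry of $(2\nu+1)T\omega$ is tight up to $\eta=(2\nu+1)\delta\le\gamma^8/2$. After multiplying all $\omega_v$ by one unitary, we may assume $\sum_v\omega_v=q\sigma$ with $\sigma\succcurlyeq0$. Write $\omega_v=u_v\rho_v$ with $u_v$ unitary and $\rho_v\succcurlyeq0$. Then
$$\sum_v\|(u_v-\mathbb I)\sqrt{\rho_v}\|_2^2=2(1-q\,{\rm Tr}\sigma)\le2\eta,$$
and Cauchy–Schwarz gives $\sum_v\|\omega_v-\rho_v\|_1\le\gamma^4$. In particular, $\|\rho_x-\sigma\|_1\le\gamma^4$. For exclusive $v,w$ we get $\|\rho_v-\rho_w\|_1\ge{\rm Tr}[\rho_v+\rho_w]-2\gamma^4$, so (2) gives $F(\rho_v,\rho_w)\le\gamma^2$. Lemma 6 proves the claim.

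**Amplification.** Choose a rational projection $\Pi$ onto the balanced scalar families, and put $R=\mathbb I-\Pi$ and $S=(1+\delta)T\Pi$. Let $I'$ index the rows of $S$. Consider $f=(f_0,\dots,f_N)$, where the family $f_i$ is indexed by $(I')^i\times I^{N-i}$. With $S_i,R_i$ acting on coordinate $i$ and $c_0=1+\|S\|+\|R\|$, define
$$Lf=\frac1{c_0}\Big(f_0,\ (f_i-S_if_{i-1})_{i=1}^N,\ (R_if_{i-1})_{i=1}^N\Big).$$
This matrix is injective, so $\lambda(L)>0$, and it satisfies $\|L\|\le1$.

If $\mathsf T$ halts, take $f_i=(S\omega^*)^{\otimes i}\otimes(\omega^*)^{\otimes(N-i)}$. Then $\|Lf\|\le1$ and $\|f\|\ge(1+\delta)^N$.

If $\mathsf T$ does not halt, the claim gives $\|S\omega\|\le(1-\delta^2)\|\omega\|+\|R\omega\|$ for every $\omega$. Therefore
$$\|f_i\|\le(1-\delta^2)\|f_{i-1}\|+\|R_if_{i-1}\|+\|f_i-S_if_{i-1}\| .$$
Summing over $i$ and adding $\|f_0\|$ yields $\delta^2\|f\|\le c_0\|Lf\|$. Lemma 8 completes the proof. ∎

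### 4.4 Application: the error exponent

*Proof of Theorem 4.* For either class, Propositions 7 and 9 provide channels $\mathcal N_N$ and rational constants $c,c'\in(0,1]$, all computable from $\mathsf T$. For $N\geq5$ they satisfy $\mathsf F(\mathcal N_N)\ge c/N$ if $\mathsf T$ does not halt, and $0<\mathsf F(\mathcal N_N)\le e^{-c'N}$ if it does.

Fix an integer $b\ge8r$. Since $N$ grows faster than $\log N$, we can find integers $N\ge5$ and $E_0$ with
$$E_0>2b\log(N/c),\qquad\frac{bc'N}4-\frac b8\ge\kappa E_0 .$$
Output $E_0$ and $\mathcal N=\mathcal N_N^{\otimes b}$, which lies in the same class. The converse in Proposition 2 gives finiteness, and also the claimed error bound when $\mathsf T$ does not halt. If $\mathsf T$ halts, then $r/b\le1/8$ gives
$$E^{\rm EA}(\mathcal N,r)\ge b\,E^{\rm EA}(\mathcal N_N,r/b)\ge\frac{bc'N}4-r\ge\kappa E_0 .\qquad∎$$

*Proof of Corollary 5.* For the first part take $\kappa>3c^2$. Then $\hat E>2cE_0$ if and only if $\mathsf T$ halts. For the second part take $\kappa=2$. One of the upper bounds falls below $2E_0$ if and only if $\mathsf T$ does not halt, which would make non-halting recursively enumerable. ∎

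The obstruction is present for one bit and one channel use. The proof of Proposition 2 gives $\mathsf F^2/4\le\varepsilon^{\rm EA}(\mathcal N,2)\le\mathsf F$. So even the logarithm of the one-shot error probability of a measurement channel has no constant-factor approximation, although its success probability has an efficient one [1].

## 5 Conclusion

The NS and MC error exponents agree away from jump points. The EA error exponent cannot be approximated within a constant factor by any algorithm, even for classical-quantum or measurement channels. The approach of [1], which obtains exponents from computable relaxations, therefore cannot cover all rates below capacity.

Theorem 4 concerns the low-rate part of the exponent curve. It does not exclude a computable formula near capacity, or a regularized formula converging from below at an uncomputable speed. We have not proved uncomputability for fully classical channels, and Theorem 3 shows that their EA exponent is not controlled, up to a constant factor, by the unassisted one. Deciding this case is a natural next problem.

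## A Technical statement

The following bound goes back to Holevo [24]. We include a proof for unnormalized operators.

**Lemma 10.** *For $\rho_1,\dots,\rho_M\succcurlyeq0$ there is a measurement $\{Q_m\}$ such that, for every $m$,*
$${\rm Tr}[\rho_m(\mathbb I-Q_m)]\le\sum_{l\ne m}{\rm Tr}[\sqrt{\rho_m}\sqrt{\rho_l}].$$

*Proof.* Put $\xi_m=\sqrt{\rho_m}$, $T=\sum_m\xi_m$ and $Q_m=T^{-1/2}\xi_mT^{-1/2}$, and complete the measurement arbitrarily on the kernel of $T$. Expanding $\|\xi_m^{1/2}T^{-1/2}\xi_m-\xi_m^{1/2}T^{1/2}\|_2^2\ge0$ gives
$${\rm Tr}[\rho_mQ_m]\ge2\,{\rm Tr}[T^{1/2}\xi_mT^{-1/2}\xi_m]-{\rm Tr}[\xi_mT].$$
In an eigenbasis of $T$ on its support, the first trace on the right equals $\sum_{i,j}|(\xi_m)_{ij}|^2\sqrt{t_i/t_j}$. Symmetrizing in $i$ and $j$ shows that it is at least ${\rm Tr}\rho_m$. The claim follows. ∎
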